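# Common Learning at Almost All Dates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two agents learn a parameter, drawn from a finite set, by observing private signals that take countably many values and are independent and identically distributed over time. What does one agent's signal distribution guarantee about common learning, whatever the other agent's signals and however the two are correlated? Let $\tau(k)$ be the probability, under the true parameter, that his signal is not among its $k$ most likely values. Approximate common knowledge is guaranteed at all late dates if and only if $\tau(k)=0$ for some $k$. It is guaranteed outside a set of dates of logarithmic density zero if and only if $\tau(k)^{1/k}\to0$, and at infinitely many dates if and only if $\liminf\tau(k)^{1/k}=0$. Agents with Poisson signals therefore commonly learn at almost all dates under every correlation, yet under some correlations they acquire and lose approximate common knowledge infinitely often.

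*Keywords:* Common learning, common belief, correlation, minimum cuts.

*JEL Classification Numbers:* D82, D83.

## 1 Introduction

Suppose we know the distribution of one agent's signals. About a second agent we know only that she too learns the unknown parameter. At which dates can we be sure that the parameter is likely to be approximate common knowledge? We show that the answer is governed by the tail of the known distribution. Finite support is necessary and sufficient for a guarantee at all late dates. A tail lighter than every geometric tail is necessary and sufficient for a guarantee at almost all dates, in the sense of logarithmic density. The same condition along a subsequence is necessary and sufficient for a guarantee at infinitely many dates.

We work in the two-agent model of Cripps, Ely, Mailath, and Samuelson (2008), henceforth CEMS, with finitely many parameters and countably many signals. CEMS prove that individual learning implies common learning when both signal sets are finite. Their assumptions concern only the marginal distributions, so the conclusion holds under any correlation. They also give an example with infinitely many signals in which approximate common knowledge fails at every late date. The signals in that example have geometric tails. Our results show that neither feature is an accident. No infinite-support distribution gives their guarantee, and no distribution with a lighter than geometric tail admits their kind of failure.

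The territory between the two results matters for the investment problem with which CEMS motivate common learning. Agents who can wait at no cost, and who must invest together, need sufficient common belief at just one date. We obtain an exact condition on one agent's signal distribution under which they can coordinate on a single project for every miscoordination penalty and every correlation (Corollary 2).

That territory also contains a new kind of behavior. Let both agents' signals be Poisson, with one of two possible means. Under any correlation, the true mean is likely to be approximate common knowledge at almost all dates. But there is a correlation under which, at infinitely many dates, the lower mean is not even common $0.51$-belief after any history. Individual beliefs converge, while common belief keeps disappearing and returning.

The source of these interruptions is an event that is almost public. Suppose the agents' signals disagree about some event with probability $w$ per period. Long before date $1/w$, they have probably never disagreed. Long after it, their disagreements obey a law of large numbers. Only near $1/w$ is there the small, persistent doubt on which Rubinstein's (1989) contagion feeds. Although $L$ signals generate $2^L$ events, we show that they generate only $O(L)$ dangerous time scales, and that each costs a bounded amount of logarithmic time. With a light tail, only $o(\log T)$ signals matter by date $T$. With a geometric tail, there are enough signals to spoil every late date.

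The closest subsequent work assumes finitely many signals. Frick, Iijima, and Ishii (2023) show that the asymptotic rate of common learning is that of the slowest individual learner, and so does not depend on correlation. Awaya and Krishna (2025) show that correlation can nevertheless reduce common belief. Cripps (2024) identifies what is commonly learned when agents cannot individually identify the parameter. Our Proposition 2 adds to the finite theory as well, by bounding the logarithmic time spent without common belief uniformly over correlations. Steiner and Stewart (2011) and Cripps, Ely, Mailath, and Samuelson (2013) obtain failures of common learning from communication and from intertemporal dependence, neither of which is present here.

## 2 A Model of Learning with Arbitrary Correlation

### 2.1 Individual Learning

A parameter is drawn from a finite set $\Theta$ according to a full-support prior $p$. In each period, agent 1 (he) and agent 2 (she) privately observe signals in countable sets $I$ and $J$. Given $\theta$, signal pairs are independent over time with distribution $\pi^\theta$, whose marginals are $\phi^\theta$ and $\psi^\theta$. We write $P$ for the induced measure and $P^\theta$ for $P$ conditional on $\theta$. At date $t$, agent $\ell$ has a history $h_{\ell t}$ of $t$ signals. Histories of probability zero are disregarded, and logarithms are natural.

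**Assumption 1 (Individual Learning)** *If $\theta\ne\theta'$, then $\phi^\theta\ne\phi^{\theta'}$ and $\psi^\theta\ne\psi^{\theta'}$.*

An *information structure* is a collection $(\Theta,p,I,J,(\pi^\theta)_\theta)$ satisfying Assumption 1. The agents know the structure. By the Cauchy–Schwarz inequality there is $\gamma>0$, depending only on the marginals, such that for all $\theta\neq\theta'$,

$$\sum_i\sqrt{\phi^\theta(i)\phi^{\theta'}(i)}\le e^{-\gamma}\quad\text{and}\quad\sum_j\sqrt{\psi^\theta(j)\psi^{\theta'}(j)}\le e^{-\gamma}.$$

Under $P^\theta$, the square root of an agent's posterior odds against $\theta$ then has expectation at most $|\Theta|p(\theta)^{-1/2}e^{-\gamma t}$. Markov's inequality gives, for $\varepsilon\in(0,1)$,

$$P^\theta\big(P(\theta\mid h_{\ell t})<1-\varepsilon\big)\le\frac{|\Theta|}{\sqrt{\varepsilon p(\theta)}}\,e^{-\gamma t}.\tag{1}$$

### 2.2 Dates of Common Belief

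Let $B^q_{\ell t}(F)$ be the event that agent $\ell$ assigns probability at least $q$ to $F$ at date $t$, and let $B_t^q(F)=B^q_{1t}(F)\cap B^q_{2t}(F)$. Common $q$-belief in $F$ is the event

$$C_t^q(F)=\bigcap_{n\ge1}[B_t^q]^n(F).$$

An event $F$ is *$q$-evident* if $F\subset B_t^q(F)$. Monderer and Samet (1989) show that $C_t^q(\theta)$ is the largest $q$-evident event contained in $B_t^q(\theta)$.

Fix a parameter $\theta$. Its *failure dates* at level $q$ are

$$D(q)=\{t\ge1:P^\theta(C_t^q(\theta))\le q\}.$$

The upper and lower *logarithmic densities* of a set $D$ of dates are the limit superior and limit inferior, as $T\to\infty$, of

$$\frac1{\log T}\sum_{t\in D,\ t\le T}\frac1t .$$

**Definition 1** *The parameter $\theta$ is*

(i) commonly learned *if $D(q)$ is finite for every $q\in(0,1)$;*

(ii) commonly learned at almost all dates *if $D(q)$ has logarithmic density zero for every $q\in(0,1)$;*

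(iii) commonly learned infinitely often *if $D(q)$ has infinite complement for every $q\in(0,1)$.*

The first notion is that of CEMS, and each notion implies the next.

## 3 Sufficient Conditions on One Agent's Signals

### 3.1 Tails and Dates

Let $\phi$ be a distribution on a countable set. Label its support $1,2,\dots$ so that $\phi(1)\ge\phi(2)\ge\cdots$, and put

$$\tau(k)=\sum_{i>k}\phi(i).$$

Say that $\phi$ *guarantees* a property of $\theta$ if the property holds in every information structure with $\phi^\theta=\phi$. This places no further restriction on agent 2's signals, on the correlation, or on the likelihood ratios.

**Proposition 1** *The distribution $\phi$ guarantees that $\theta$ is*

(i) *commonly learned if and only if $\tau(k)=0$ for some $k$;*

(ii) *commonly learned at almost all dates if and only if $\lim_k\tau(k)^{1/k}=0$;*

(iii) *commonly learned infinitely often if and only if $\liminf_k\tau(k)^{1/k}=0$.*

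This section proves sufficiency. Section 4 proves necessity, using only two parameters and symmetric agents. The sufficient conditions all come from one estimate.

**Proposition 2** *Fix an information structure with $\phi^\theta=\phi$ and a level $q\in(0,1)$. Set*

$$\varepsilon=\min\{(1-q)/3,\ \gamma/2\}\qquad\text{and}\qquad\Lambda=(50/\varepsilon^2)^3.$$

*There is $T_0$, depending only on $q$, $\gamma$ and the prior, such that for all positive integers $L$ and $T$ with $T\tau(L)\le1/\Lambda$,*

$$\sum_{t\in D(q),\ T_0\le t\le T}\frac1t\ \le\ 10L\log\Lambda.\tag{2}$$

*Moreover, if $\tau(L)=0$ for some $L$, then $D(q)$ is finite.*

The correlation appears nowhere in (2). It affects where the failure dates lie, but cannot raise their total logarithmic weight above this bound.

**Remark 1 (Scope)** The sufficient conditions can be applied to either agent, and to different agents for different parameters. In particular, one finite signal set is enough for the two-agent theorem of CEMS. Necessity refers to the guarantee: a particular structure, such as one with public signals, can exhibit common learning with any tail. We make no claim about three or more agents. ♦

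### 3.2 Outline of the Proof

Write $\pi=\pi^\theta$ and $\psi=\psi^\theta$, and restrict attention to signals that have positive probability under $\theta$. Like CEMS, who build on Samet (1998), we study agent 1's belief about agent 2's belief about his signal. Define

$$Q(i,i')=\sum_j\frac{\pi(ij)\pi(i'j)}{\psi(j)}\qquad\text{and}\qquad M(i,i')=\frac{Q(i,i')}{\phi(i)}.$$

The matrix $Q$ is nonnegative, symmetric and positive semidefinite, with row sums $\phi(i)$. Thus $M$ is a Markov matrix. A set appearing as an argument of a vector or matrix indicates summation over that set.

STEP 1: We reduce the problem to finding a likely set of signal counts that is nearly invariant when each of agent 1's observations takes one step of $M$ (Lemma 1).

STEP 2: We summarize the cuts of $Q$ by a tree. At most dates, every cut in the tree is crossed either very seldom or very often (Lemma 2). The seldom-crossed cuts divide the signals into blocks that behave as if they were public (Lemma 3).

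STEP 3: We cap the count of every subset of every block, using a concave function of its expected count (Lemma 4). Bounding all subsets by one concave curve is a device of Lovász and Simonovits (1990). We give the curve a kink for each subset, sized to absorb that subset's sampling noise.

Rospuskova, Tamuz, and Zhang (2026) use a related dichotomy on networks. They test many sets of signals, assuming that the part of a large set hidden from a neighbor is either empty or large. Here the dichotomy is obtained by choosing the date.

### 3.3 Preliminary Results: Stable Sets of Counts

Fix $q$, $\varepsilon$ and $\Lambda$ as in Proposition 2. Let $N(i)$ be the number of occurrences of $i$ in $h_{1t}$. Let $N'$ be the count vector obtained by moving each of these $t$ observations independently according to $M$. A set $S$ of count vectors is *stable at $t$* if

(a) $P^\theta(N\in S)\ge1-\varepsilon^2$;

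(b) $\Pr(N'\in S\mid N=n)\ge1-\varepsilon^2$ for every $n\in S$;

(c) $P^\theta(N=n)\ge(t+1)^{-\log t}e^{-\varepsilon t}$ for every $n\in S$.

Condition (c) is what allows us to dispense with bounds on likelihood ratios.

**Lemma 1** *There is $T_0$, depending only on $q$, $\gamma$ and the prior, such that if $t\ge T_0$ and some set is stable at $t$, then $t\notin D(q)$.*

**Proof.** Since $\varepsilon\le\gamma/2$, we can choose $T_0$ so that, for $t\ge T_0$, the right side of (1) is at most $\varepsilon(t+1)^{-\log t}e^{-\varepsilon t}$. Let $S$ be stable at such a date. Say that an agent *doubts* if his or her posterior on $\theta$ is below $1-\varepsilon$. By (1) and (c),

$$P^\theta(\ell\text{ doubts}\mid N=n)\le\varepsilon\qquad\text{for }n\in S,\ \ell=1,2.\tag{3}$$

Let $E_1=\{N\in S\}$. Agent 1's posterior is a function of $N$, so (3) shows that he never doubts on $E_1$. Agent 2's posterior is invariant under permutations of the periods. Hence $P^\theta(2\text{ doubts}\mid h_{1t})$ depends only on $N$, and is at most $\varepsilon$ on $E_1$.

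Let $E_2$ be the event that agent 2 does not doubt and $P^\theta(E_1\mid h_{2t})\ge1-\varepsilon$. By the definition of $M$ and by (b), on $E_1$ we have

$$E^\theta\big[1-P^\theta(E_1\mid h_{2t})\ \big|\ h_{1t}\big]=\Pr(N'\notin S\mid N)\le\varepsilon^2.$$

Markov's inequality and (3) give $P^\theta(E_2\mid h_{1t})\ge1-2\varepsilon$ on $E_1$.

On $F=E_1\cap E_2$, each agent therefore assigns probability at least $1-\varepsilon$ to $\theta$, and at least $(1-\varepsilon)(1-2\varepsilon)\ge q$ to $F$. So $F\subset C_t^q(\theta)$. Finally, (a) gives

$$P^\theta(F)\ge(1-\varepsilon^2)(1-2\varepsilon)>1-3\varepsilon\ge q.\qquad\blacksquare$$

### 3.4 Preliminary Results: Dangerous Time Scales Are Few

Fix $L$. If $\phi$ has fewer than $L$ signals in its support, reduce $L$ to the size of the support. Let $V_0=\{1,\dots,L\}$, and give each $A\subset V_0$ the cut weight

$$w(A)=Q(A,V_0\setminus A).$$

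We use the theorem of Gomory and Hu (1961), which holds for any symmetric nonnegative weights on a finite set. It provides a tree with vertex set $V_0$ and the following property. Deleting any edge $e$ of the tree splits $V_0$ into two parts, and these form a cut of minimum weight among all cuts separating the endpoints of $e$. Denote that weight by $w_e$.

Let $\mathcal W$ be the list, with repetitions, of the $L-1$ numbers $w_e$ and the $L$ numbers $\phi(1),\dots,\phi(L)$. A date $t$ is *clear* if, for every integer $r\ge1$, fewer than $r$ entries $w$ of $\mathcal W$ satisfy

$$\Lambda^{-r}\le tw\le\Lambda^r.$$

**Lemma 2** *Only finitely many dates are not clear, and the sum of their reciprocals is at most $10L\log\Lambda$.*

**Proof.** We use the Vitali covering argument. For each date $t$ that is not clear, choose $r(t)\in\{1,\dots,2L\}$ such that the closed interval with center $\log t$ and radius $r(t)\log\Lambda$ contains $-\log w$ for at least $r(t)$ positive entries $w$.

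Select intervals one at a time, always taking one of largest radius among those disjoint from the intervals already selected. Disjoint intervals account for different entries. The selection therefore stops, and the selected values of $r$ sum to at most $2L$.

Every interval meets a selected interval whose radius is at least its own. So each date that is not clear has its logarithm within $2r\log\Lambda$ of the center of a selected interval with value $r$. There are finitely many such dates.

The positive integers whose logarithms lie in an interval of length $s$ have reciprocals summing to at most $1+s$. The total is thus at most the sum of $1+4r\log\Lambda$ over selected intervals, which is at most $10L\log\Lambda$. ■

Now fix a clear date $t$ with $t\tau(L)\le1/\Lambda$, and write $\mu(i)=t\phi(i)$. Because $t$ is clear,

$$\text{in any sublist of entries with }tw>1,\text{ the }r\text{th smallest satisfies }tw>\Lambda^r.\tag{4}$$

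Likewise, the $r$th largest entry with $tw\le1$ satisfies $tw<\Lambda^{-r}$. Hence

$$\sum_{w\in\mathcal W:\ tw\le1}tw\le\frac2\Lambda.\tag{5}$$

Call a tree edge *slow* if $tw_e\le1$, and *fast* otherwise. Let $V=\{i\in V_0:\mu(i)>1\}$. Every tree edge incident to $i$ has $w_e\le w(\{i\})\le\phi(i)$. Deleting the slow edges therefore isolates each signal in $V_0\setminus V$. The other components partition $V$, and we call them *blocks*. By (4) and (5),

$$|V|\le\log t\qquad\text{and}\qquad\mu(I\setminus V)\le3/\Lambda.\tag{6}$$

Two signals in different blocks are separated by the cut of a slow edge on the tree path between them. Counting each such pair in both orders and using (5), we obtain

$$t\sum_{\text{blocks }K}Q(K,I\setminus K)\ \le\ \mu(I\setminus V)+2\sum_{e\text{ slow}}tw_e\ \le\ \frac5\Lambda.\tag{7}$$

Let $\tilde M$ be the Markov matrix on $V$ obtained from $M$ by making an observation stay in place whenever it would leave its block. On each block $K$, the matrix $\phi(i)\tilde M(i,i')$ is a principal submatrix of $Q$ plus a nonnegative diagonal matrix. Consequently, on $K$ the matrix $\tilde M$ preserves $\mu$, is self-adjoint for the inner product weighted by $\mu$, and has its eigenvalues in $[0,1]$.

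Let $\mathcal A$ be the family of nonempty subsets of blocks. For a whole block $K$, put $v(K)=\mu(K)$. For a nonempty proper subset $A$ of a block $K$, put

$$f_A(i)=\tilde M(i,A)\qquad\text{and}\qquad v(A)=\sum_{i\in K}\mu(i)f_A(i)\big(1-f_A(i)\big).$$

Since $\sum_i\mu(i)f_A(i)=\mu(A)$, we have $v(A)\le\mu(A)$ for all $A\in\mathcal A$.

**Lemma 3** *Each $v(A)$ is positive, and*

$$\Delta\equiv\sum_{A\in\mathcal A}v(A)^{-1/3}\le5\Lambda^{-1/3}.$$

**Proof.** Let $A$ be a nonempty proper subset of a block $K$. The eigenvalue bound gives

$$\langle f_A,f_A\rangle_\mu=\langle\mathbf 1_A,\tilde M^2\mathbf 1_A\rangle_\mu\le\langle\mathbf 1_A,\tilde M\mathbf 1_A\rangle_\mu=\mu(A)-tQ(A,K\setminus A).$$

Together with (7), this yields

$$v(A)=\mu(A)-\langle f_A,f_A\rangle_\mu\ \ge\ tQ(A,K\setminus A)\ \ge\ tw(A)-5/\Lambda.$$

List all fast edges as $e_1,e_2,\dots$ in order of increasing weight. The set $A$ separates the endpoints of at least one of them. Let $e_r$ be the last, and call $r$ the *index* of $A$. The minimum-cut property and (4) give $tw(A)\ge tw_{e_r}>\Lambda^r$. Hence $v(A)\ge\Lambda^r/2$.

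At most $2^r$ sets have index $r$. Indeed, $e_r$ determines the block, and there are at most $2^{r-1}$ possibilities for the fast edges that $A$ separates. These edges determine $A$ up to complementation in the block.

For the whole blocks, (4) gives

$$\sum_K\mu(K)^{-1/3}\le\sum_{i\in V}\mu(i)^{-1/3}\le\sum_{r\ge1}\Lambda^{-r/3}.$$

As $\Lambda^{-1/3}\le1/8$, we conclude that

$$\Delta\le2^{1/3}\sum_{r\ge1}(2\Lambda^{-1/3})^r+\sum_{r\ge1}\Lambda^{-r/3}\le5\Lambda^{-1/3}.\qquad\blacksquare$$

### 3.5 Proof of Proposition 2

**Lemma 4** *If $t$ is clear and $t\tau(L)\le1/\Lambda$, then some set is stable at $t$.*

**Proof.** Put $\delta_A=v(A)^{-1/3}$ and define, for $y\ge0$,

$$G(y)=y+\sum_{A\in\mathcal A}\delta_A\min\{y,\mu(A)\}.$$

This function is concave, and $y\le G(y)\le(1+\Delta)y$. Let $S$ consist of the count vectors $n$ that sum to $t$, are supported on $V$, and satisfy

$$n(A)\le G(\mu(A))\qquad\text{for all }A\in\mathcal A.\tag{8}$$

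Taking $A$ to be a singleton shows that every $n\in S$ satisfies

$$n(i)\le(1+\Delta)\mu(i)\le2\mu(i).\tag{9}$$

**The set $S$ is likely.** Under $P^\theta$, the count $N(A)$ has mean $\mu(A)$ and variance at most $\mu(A)$. Also $G(\mu(A))\ge(1+\delta_A)\mu(A)$. By Chebyshev's inequality, $N$ violates the constraint for $A$ with probability at most

$$\frac1{\delta_A^2\mu(A)}\le\frac1{\delta_A^2v(A)}=\delta_A.$$

By (6), a signal outside $V$ is observed with probability at most $3/\Lambda$. Thus $P^\theta(N\notin S)\le3/\Lambda+\Delta\le\varepsilon^2$, which is (a).

**The set $S$ is nearly invariant.** Fix $n\in S$. Let $\tilde N$ be the counts after one step of $\tilde M$, coupled with $N'$ by cancelling the moves that leave a block. By (7) and (9),

$$\Pr(\tilde N\ne N')\le10/\Lambda.$$

The vector $\tilde N$ is supported on $V$ and has the same block totals as $n$. It remains to check (8) for a nonempty proper subset $A$ of a block $K$.

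For $u\in[0,1]$, let $A_u=\{i\in K:f_A(i)>u\}$ and $y_u=\mu(A_u)$. Then

$$\int_0^1y_u\,du=\sum_i\mu(i)f_A(i)=\mu(A).\tag{10}$$

Each $A_u$ is empty or belongs to $\mathcal A$, so (8) gives

$$E[\tilde N(A)]=\sum_in(i)f_A(i)=\int_0^1n(A_u)\,du\le\int_0^1G(y_u)\,du.$$

The function $G(y)-\delta_A\min\{y,\mu(A)\}$ is concave, and we apply Jensen's inequality to it. For the remaining term, (10) implies

$$\int_0^1\min\{y_u,\mu(A)\}\,du=\mu(A)-\frac12\int_0^1|y_u-\mu(A)|\,du.$$

Furthermore,

$$\int_0^1|y_u-\mu(A)|\,du\ \ge\ \int_0^{1/2}y_u\,du-\int_{1/2}^1y_u\,du=\sum_{i\in K}\mu(i)\min\{f_A(i),1-f_A(i)\}\ \ge\ v(A).$$

Combining these estimates,

$$E[\tilde N(A)]\le G(\mu(A))-\tfrac12\delta_Av(A).\tag{11}$$

The observations move independently, so by (9) the variance of $\tilde N(A)$ is

$$\sum_in(i)f_A(i)(1-f_A(i))\le2v(A).$$

Chebyshev's inequality and (11) now give

$$\Pr\big(\tilde N(A)>G(\mu(A))\big)\le\frac8{\delta_A^2v(A)}=8\delta_A.$$

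Summing over $A$ and using Lemma 3,

$$\Pr(N'\notin S\mid N=n)\le10/\Lambda+8\Delta\le50\Lambda^{-1/3}=\varepsilon^2,$$

which is (b).

**No element of $S$ is too unlikely.** The number of sequences in $V^t$ with counts $n$ is at least $(t+1)^{-|V|}\prod_i(t/n(i))^{n(i)}$, where terms with $n(i)=0$ are omitted (Cover and Thomas, 2006, Theorem 11.1.3). By (6) and (9), each $n\in S$ satisfies

$$P^\theta(N=n)\ge(t+1)^{-|V|}\prod_i\Big(\frac{\mu(i)}{n(i)}\Big)^{n(i)}\ge(t+1)^{-\log t}(1+\Delta)^{-t}.$$

Since $\Delta\le\varepsilon$, this gives (c). ■

**Proof of Proposition 2.** By Lemmas 1 and 4, a date $t\in D(q)$ with $t\ge T_0$ and $t\tau(L)\le1/\Lambda$ is not clear. Both assertions follow from Lemma 2. ■

**Proof of sufficiency in Proposition 1.** Part (i) is the last assertion of Proposition 2. For the other parts we may therefore assume infinite support. Fix $q$.

Suppose $\tau(k)^{1/k}\to0$. The least $L$ with $\tau(L)\le1/(\Lambda T)$ is then $o(\log T)$. By (2), $D(q)$ has logarithmic density zero.

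Suppose $\liminf\tau(k)^{1/k}=0$. Let $L\to\infty$ along a sequence on which $\tau(L)^{1/L}\to0$, and take $T=\lfloor1/(\Lambda\tau(L))\rfloor$. Then $L/\log T\to0$. By (2), $D(q)$ has lower logarithmic density zero, so its complement is infinite. ■

## 4 Counterexamples with Prescribed Marginals

We now show that none of the three conditions can be weakened. The examples adapt the contagion of Rubinstein (1989) and CEMS. They use finite chains of rare disagreements, each tuned to its own range of dates, which allows us to prescribe the marginals.

**Proposition 3** *Let $\phi$ have infinite support. Let $\phi'$ be a distribution with the same support and with $\liminf_i\phi'(i)/\phi(i)>1$. Let $\Theta=\{\theta,\theta'\}$, with any full-support prior. For each of the following statements, there are symmetric joint distributions, with both marginals equal to $\phi$ under $\theta$ and to $\phi'$ under $\theta'$, for which the statement holds.*

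(i) *There are $T_m\to\infty$ such that, for every $q>1/2$ and all large $m$, we have $P(C_t^q(\theta))=0$ whenever $T_m\le t\le mT_m$. The probability that the two signals differ in a given period can be made arbitrarily small.*

(ii) *If $\limsup\tau(k)^{1/k}>0$, then for some $q<1$ the dates with $P(C_t^q(\theta))=0$ have upper logarithmic density at least $2/3$.*

(iii) *If $\liminf\tau(k)^{1/k}>0$, then for some $q<1$ we have $P(C_t^q(\theta))=0$ at every date.*

A suitable $\phi'$ always exists. Multiply $\phi(i)$ by a constant slightly above one for every $i\ge2$, and lower $\phi(1)$ to compensate. Proposition 3 thus proves necessity in Proposition 1, even among structures with bounded likelihood ratios.

**Evidence against $\theta$.** Choose $k_0\ge1$ and $b_0,b_1>0$ such that $\log(\phi'(i)/\phi(i))$ is at least $-b_0$ for all $i$, and at least $b_1$ for $i>k_0$. Choose $\eta\in(0,1)$ with $(1-\eta)b_1>\eta b_0$. There is then $T_1$ such that, for $t\ge T_1$,

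$$P(\theta\mid h_{\ell t})>\tfrac12\quad\Longrightarrow\quad h_{\ell t}\text{ contains at least }\eta t\text{ signals in }\{1,\dots,k_0\}.\tag{12}$$

This uses only the marginals.

**Ladders.** A *ladder* consists of numbers $x>0$ and $a\in(0,1)$ and disjoint nonempty sets $X_1,\dots,X_H$ of signals greater than $k_0$, called its rungs. We use a countable family of ladders, all of whose rungs are disjoint. The signals on no ladder form a common *base* $X_0$, which contains $\{1,\dots,k_0\}$. In each ladder, link $X_{s-1}$ to $X_s$ with weight $xa^{s-1}$, for $s=1,\dots,H$.

If $X$ and $X'$ are linked with weight $y$, set

$$\pi^\theta(ii')=\pi^\theta(i'i)=y\,\frac{\phi(i)}{\phi(X)}\,\frac{\phi(i')}{\phi(X')}\qquad(i\in X,\ i'\in X').$$

Put the remaining probability on the diagonal, so that both marginals are $\phi$. Define $\pi^{\theta'}$ in the same way, with the same link weights and with $\phi'$ in place of $\phi$.

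Each rung is at least as likely under $\phi'$ as under $\phi$. All diagonal entries are therefore nonnegative provided that

$$2x\le\min_{1\le s\le H}\phi(X_s)\ \text{ for each ladder},\qquad\sum_{\text{ladders}}x\le\min\{\phi(1),\phi'(1)\}.\tag{13}$$

**Lemma 5** *Assume (13). Fix a ladder and a number $z>1$, and put*

$$\rho=\Big(1-\frac1z\Big)\big(1-e^{-\eta z}\big)\frac a{1+a}.$$

*If $q>1-\rho$, $t\ge T_1$, and*

$$\frac zx\ \le\ t\ \le\ \frac{\phi(X_H)}{z\,x\,a^{H-1}},\tag{14}$$

*then $P(C_t^q(\theta))=0$.*

**Proof.** Define the *rank* of a history to be its vector of counts in $X_H,X_{H-1},\dots,X_1$, ordered lexicographically. There are finitely many ranks at date $t$.

Suppose that $C=C_t^q(\theta)$ has positive probability. Among all histories, of either agent, that occur together with $C$ with positive probability, choose one of greatest rank. The agent holding it assigns probability at least $q$ to $C$, and at least $q>1/2$ to $\theta$. By (12), at least $\eta t$ of the signals in this history lie in the base.

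Condition on this history and on either parameter. The other agent's signals are then independent across periods. Call a period *up* if the other agent's signal is one step higher on the fixed ladder, counting the base as step zero, and *down* if it is one step lower. Every other period contributes equally to the two agents' ranks.

By the upper bound in (14), the probability that some period with signal in $X_H$ is down is at most

$$txa^{H-1}/\phi(X_H)\le1/z.$$

Independently of those periods, inspect the periods with signals in $X_{H-1}$, then those in $X_{H-2}$, and so on down to $X_0$. Stop at the first period that is up or down. Each base period is up with probability at least $x$, so we stop with probability at least

$$1-(1-x)^{\eta t}\ge1-e^{-\eta z}.$$

On an intermediate rung the odds of up against down are $a$, and a base period is never down. Given the period at which we stop, it is therefore up with probability at least $a/(1+a)$.

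Hence, with probability at least $\rho$, there is an $s<H$ such that some period in $X_s$ is up and no period on a higher rung is up or down. The other agent then has a strictly larger count in $X_{s+1}$ and the same counts on all rungs above it. That agent's history has greater rank, so almost surely $C$ does not occur.

This bound holds under both parameters. The chosen history thus assigns probability at most $1-\rho<q$ to $C$, a contradiction. ■

We next need a supply of rungs that are not too unlikely. Individual signals will not do, because a substantial tail may consist of very many negligible signals.

**Lemma 6** *There are disjoint sets $R_1,R_2,\dots$ of signals greater than $k_0$ with*

$$\phi(R_j)\ge2^{-j-1}\tau(k_0+2j).$$

**Proof.** Recursively, let $s_j$ be the least positive integer outside $U_1\cup\dots\cup U_{j-1}$, and let $U_j=\{s_j+m2^{j+1}:m\ge0\}$. For $i<j$ we have $s_j>s_i$ and $s_j\notin U_i$, so $s_j\not\equiv s_i\pmod{2^{i+1}}$. The progressions are therefore disjoint.

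The first $j-1$ progressions cover at most $\sum_{i<j}(1+2j/2^{i+1})<2j$ of the integers $1,\dots,2j$. Hence $s_j\le2j$.

Put $R_j=k_0+U_j$. Since $\phi$ is nonincreasing,

$$2^{j+1}\phi(R_j)\ge\sum_{i\ge k_0+s_j}\phi(i)\ge\tau(k_0+2j).\qquad\blacksquare$$

**Proof of Proposition 3.** (i) Build one ladder for each $m\ge2$, with $a=1-1/m$, and take $z=m$. First choose an unused set $R_j$ as its top rung. Next choose its height $H$ so large that $\phi(R_j)a^{-(H-1)}\ge m^3$. Use any $H-1$ further unused sets as the lower rungs. Finally choose $x=x_m$ small enough to satisfy the first condition in (13), and with

$$x_m\le2^{-m}\min\{\phi(1),\phi'(1)\}.$$

Let $T_m=m/x_m$. The range (14) contains $[T_m,mT_m]$, and $\rho\to1/2$ as $m\to\infty$. Lemma 5 gives the first claim. The signals differ with probability at most $2\sum_mH_mx_m$, where $H_m$ is the height of ladder $m$. Reducing the $x_m$ makes this as small as we wish.

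(ii) Choose $\lambda\in(0,1)$ such that $\tau(k)\ge\lambda^k$ for infinitely many $k$, and let $\beta=\lambda^6/8$. Call a height $H$ *admissible* if

$$\phi(R_j)\ge\beta^H\qquad\text{for }H<j\le2H.$$

If $k$ is large and $\tau(k)\ge\lambda^k$, then $H=\lfloor k/5\rfloor$ satisfies $k_0+4H\le k\le6H$. For $j\le2H$, Lemma 6 then gives

$$\phi(R_j)\ge2^{-2H-1}\lambda^{6H}\ge\beta^H.$$

So infinitely many heights are admissible.

Choose admissible heights $H_1,H_2,\dots$ with $H_{m+1}\ge2H_m$. For each such height $H$, build a ladder with rungs $R_{H+1},\dots,R_{2H}$, with $x=\beta^H/2$ and $a=\beta^3$. The rungs are disjoint, and (13) holds if $H_1$ is large.

Take $z=2$. The number $\rho>0$ is the same for every ladder, and the range (14) contains

$$\big[\,4\beta^{-H},\ \beta^{-3(H-1)}\,\big].\tag{15}$$

The dates in these intervals have upper logarithmic density at least $2/3$. Apply Lemma 5 with any $q\in(1-\rho,1)$.

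(iii) We can now choose $\lambda$ so that $\tau(k)\ge\lambda^k$ for all large $k$. Every large height is then admissible, and we repeat the construction in (ii) with $H_{m+1}=2H_m$. For $H\ge4$ we have $4\beta^{-2H}\le\beta^{-3(H-1)}$. Consecutive intervals (15) therefore overlap, and they cover all large dates.

At any date $t$, the posterior odds against $\theta$ are at least $e^{-b_0t}p(\theta')/p(\theta)$. Raising $q$ sufficiently close to one thus rules out common $q$-belief at the finitely many remaining dates. ■

A Poisson distribution with mean $\theta$ has $\tau(k)\le\theta^k/k!$. The likelihood ratio in favor of a larger mean tends to infinity with the signal. Propositions 1(ii) and 3(i) therefore give the example described in the introduction.

**Corollary 1** *Suppose both agents' signals are Poisson with a common mean, which is either $\theta$ or $\theta'$, where $0<\theta<\theta'$. Under every correlation, both parameters are commonly learned at almost all dates. Under some correlation, for every $q\in(1/2,1)$,*

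$$\liminf_{t\to\infty}P^\theta(C_t^q(\theta))=0\qquad\text{and}\qquad\limsup_{t\to\infty}P^\theta(C_t^q(\theta))=1.$$

**Remark 2 (The choice of density)** The dates in the intervals $[T_m,mT_m]$ of Proposition 3(i) have upper natural density one. If logarithmic density were replaced by natural density in Definition 1(ii), only finite support would give a guarantee. ♦

**Remark 3 (Finite signal sets)** Fix the marginals and the prior, and let $\phi$ have $L\ge3$ signals. The $T_0$ in Lemma 1 can be taken to be $O(\log(1/(1-q)))$ as $q\to1$. Proposition 2 then gives, uniformly over correlations,

$$\sum_{t\in D(q)}\frac1t\le(60L+o(1))\log\frac1{1-q}.$$

The coefficient cannot be improved by more than a constant factor. Suppose both agents have marginals $\phi$ and $\phi'$ with the same support, and that $\phi'(i)>\phi(i)$ for $i\ge2$. Lemma 5 applies unchanged to a single ladder with base $\{1\}$ and rungs $\{2\},\dots,\{L\}$. For $q$ near one, take $z=2$ and $a=5(1-q)/(1-e^{-2\eta})$, so that $\rho>1-q$. For small $x$, the dates in (14) are failure dates, and their reciprocals sum to

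$$(L-2)\log\frac1{1-q}+O(1).$$

These dates become arbitrarily late as $x\to0$. The marginals thus bound the logarithmic weight of the failure dates without bounding the last of them. ♦

We close with a one-project version of the investment game in CEMS. At each date, each agent either waits or invests, and the first investment ends the game. If both invest at the same date and the parameter is $\theta$, each receives $1$. Any other investment gives the investor $-c<0$. An agent who does not invest receives $0$, and there is no discounting.

**Corollary 2** *The following are equivalent.*

(i) $\liminf_k\tau(k)^{1/k}=0$.

(ii) *For every information structure with $\phi^\theta=\phi$, every $c>0$, and every $\alpha\in(0,1)$, there is a Bayesian Nash equilibrium in which the agents invest together with $P^\theta$-probability greater than $\alpha$.*

*If (i) fails, there are such a structure and a penalty $c$ for which investment has probability zero in every equilibrium.*

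**Proof.** Let $q_c=c/(1+c)$, and let $\hat\ell$ denote the agent other than $\ell$. Call a pair $(E_1,E_2)$ of sets of date-$t$ histories *sustainable* if

$$E_\ell\subset B^{q_c}_{\ell t}(\{\theta\}\cap E_{\hat\ell}),\qquad\ell=1,2.$$

The union of all sustainable pairs is sustainable, and by monotonicity it satisfies these inclusions with equality. It is therefore an equilibrium to invest at date $t$ on this largest pair and never otherwise.

Assume (i). Choose $q\in(\alpha,1)$ with $2q-1\ge q_c$. Proposition 1(iii) supplies a date $t\notin D(q)$. The sets

$$E_\ell=B^q_{\ell t}(C_t^q(\theta))\cap B^q_{\ell t}(\theta)$$

contain $C_t^q(\theta)$ and form a sustainable pair. This proves (ii).

If (i) fails, take the structure and the level $q$ from Proposition 3(iii), and choose $c$ with $q_c\ge q$. Suppose investment occurs with positive probability in some equilibrium, and let $t$ be the first date at which it does. Let $E_\ell$ be the set of date-$t$ histories at which agent $\ell$ invests with positive probability.

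Waiting forever secures zero, and earlier play conveys no information. The pair $(E_1,E_2)$ is therefore sustainable. It follows that $E_1\cap E_2$ has positive probability, is $q$-evident, and lies in $B_t^q(\theta)$. This contradicts $P(C_t^q(\theta))=0$. ■
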